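\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Lower Bound for Optimization with Sampled Constraints
Under Linear Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms such as that of Mai, La, Zhang and Battou handle a long
list of local constraints by sampling from it. Under a linear regularity
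condition with constant $\kappa$, the error after $T$ samples is of order
$\sqrt{\kappa/T}$, although local feasibility alone is approached geometrically
fast. We prove that in high dimension the slower rate cannot be improved, even
if (a) the objective is linear and known, (b) there is no measurement noise and
communication is free, and (c) the method chooses constraints adaptively and
sees each one in its entirety. For all $T\ge\kappa\ge2$, we construct a family
of instances of dimension $\exp(O(T/\kappa))$ on which every randomized method
that reads $T$ constraints has worst-case error $\Omega(\sqrt{\kappa/T})$. The
same bound holds for meeting one known affine global constraint along with the
local ones, and for the distance to the minimizer of a known strongly convex
quadratic. For small accuracy $\epsilon$ and large dimension $d$, a method must
therefore read $\Omega(\kappa\min\{\epsilon^{-2},\log d\})$ constraints, and
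this is tight up to an absolute constant. The proof encodes a secret-sharing
scheme in a linearly regular family of polytopes.
\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, linear regularity, lower bounds, random projection.
\end{IEEEkeywords}

\section{Introduction}

A subsystem of a communication or power network may have to respect more
operating constraints than it can examine, for instance one for every failure
pattern. It must also reduce a cost and help to meet requirements shared with
other subsystems. A common remedy is to examine a few randomly chosen local
constraints in each iteration. The number of constraints examined then becomes
a basic measure of the work done by an agent.

Mai et al.~\cite{Mai} follow this approach for problems with global
constraints. They combine a penalty method, consensus tracking and randomized
Polyak steps, and obtain an $O(1/\sqrt T)$ rate. Their local constraints are
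assumed to be \emph{linearly regular}: the squared distance to the local
feasible set is at most $\kappa$ times the mean squared violation. With a tuned
step size, the part of their bound due to sampling is of order
$\sqrt{\kappa/T}$.

We ask whether this part can be reduced. There is good reason to think so.
Linear regularity implies that every infeasible point violates at least a
fraction $1/\kappa$ of the constraints, and random projections come within
$\epsilon$ of the feasible set in $O(\kappa\log(1/\epsilon))$ steps. One might
therefore attribute the slow rate to noisy gradients, to the network, or to the
fact that a Polyak step uses one subgradient of a constraint and then forgets
it. We show that in high dimension the rate persists when all three are
removed.

\subsection{Related Literature}

Randomized feasibility steps go back to Polyak~\cite{Polyak}.
Nedi\'c~\cite{Nedic} combined them with subgradient steps under the regularity
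condition above, and Wang and Bertsekas~\cite{WB} analyzed stochastic methods
with random exact projections. For convex objectives, this line of work gives
the rate $1/\sqrt T$ up to logarithmic factors. Nedi\'c and Necoara~\cite{NN}
obtained the rate $1/T$ under strong convexity. Recently, Chakraborty and
Nedi\'c~\cite{CN} gave a parameter-free method for the convex case. For smooth
strongly convex objectives they proved geometric convergence to a prescribed
tolerance, with a contraction factor that depends on the tolerance. Kundu et
al.~\cite{KBB} need only $O(1/\epsilon)$ iterations for structured objectives,
but each iteration projects onto every set in the list.

The rates $1/\sqrt T$ and $1/T$ match the classical lower bounds for
first-order oracles~\cite{NY,ABRW}. Those bounds hide a nonsmooth or noisy
function behind the oracle. They do not apply when the objective is known and
each sampled constraint can be handled exactly. The usual statistical
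construction, in which a sample reveals one of many hidden coordinates, does
not help either, because its regularity constant equals the number of
coordinates.

Methods that keep whole constraints are studied in the scenario
approach~\cite{CC} and in Clarkson's algorithm~\cite{Clarkson}. These results
assume no regularity, and their sample sizes grow at least linearly with the
dimension. Feldman~\cite{Feldman} used codes to prove lower bounds for
empirical risk minimization. His bounds concern that particular rule, whereas
we need a bound for all methods.

\textbf{\emph{Contributions:}}
For all $T\ge\kappa\ge2$, we prove an $\Omega(\sqrt{\kappa/T})$ lower bound in
dimension $\exp(O(T/\kappa))$ for every method that reads $T$ constraints
(Theorem~\ref{thm:main}). It covers exact projections, stored constraints,
momentum, variance reduction and adaptive sampling. We know of no earlier lower
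bound in this model that decays only polynomially in $T$ for fixed $\kappa$.
The theorem also shows that one known affine global constraint can turn the
geometric rate for feasibility into the rate $\sqrt{\kappa/T}$. The main step
is a family of polytopes that hides its optimum from any $n$ constraints, yet
is linearly regular with a constant independent of $n$
(Theorem~\ref{thm:reg}).

Section~\ref{sec:sharp} checks that the rate is sharp and that exponential
dimension is needed. The upper bounds used for this check are proved for
completeness. We claim no novelty for them, and the lower bound does not use
them.

\textbf{Notation:}
Norms are Euclidean, $a^+=\max(a,0)$ and $[n]=\{1,\dots,n\}$. The first
coordinate vector is $\eb$. For a closed convex set $S$, we write $P_S$ for the
projection onto $S$ and $\dist_S$ for the distance to $S$. A subscript on $\E$
indicates a uniform average over a finite set. All constants in $O(\cdot)$,
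$\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Setup and Access Model}

Each agent $i\in[N]$ controls a vector $y_i\in\R^{d_i}$, and $d=\sum_id_i$.
The problem of~\cite{Mai} is
\begin{equation}\label{eq:prob}
\min_{y\in\G}\ \sum_i\phi_i(y_i)\quad\text{subject to}\quad
g(y):=\sum_ig_i(y_i)\le0,
\end{equation}
where $\G=\prod_i\G_i$ and
\[
\G_i=\{y_i\in\G_{i0}: c_{ik}(y_i)\le0\text{ for all }k\in\tilde{\mathcal K}_i\}.
\]
The set $\G_{i0}$ is simple, and the list $\tilde{\mathcal K}_i$ is finite but
long. The penalized version of~\eqref{eq:prob} minimizes
$\Phi(y)=\sum_i\phi_i(y_i)+\frac{\mu}{2N}\|g(y)^+\|^2$ over $\G$. We denote its
optimal value by $\Phi^*$ and put $\G_0=\prod_i\G_{i0}$. The error of a point
$y\in\G_0$ is
\[
\err(y)=\max\{\Phi(y)-\Phi^*,\ \dist_\G(y)\}.
\]

\subsection{Access Model}

A \emph{method} is given all the data except the functions $c_{ik}$. In each of
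$T$ rounds, it names one index $k$ for each agent $i$ and receives the whole
function $c_{ik}$. Its choices may be randomized and may depend on everything
received so far. It then returns a point $\hat y\in\G_0$. There is no limit on
computation, memory or communication. In particular, $t$ iterations of the
algorithm of~\cite{Mai} with batch size $s$ can be simulated in $st$ rounds.

\subsection{Assumptions}

We normalize the radius of the domain and the Lipschitz constants to one.

\begin{assm}\label{as:con}
The local constraints have the following properties.
\begin{enumerate}
\item[a.] The set $\G_0$ is a closed convex subset of the unit ball, and $\G$
is nonempty.
\item[b.] Each $c_{ik}$ is convex and $1$-Lipschitz, and for every $i$,
\begin{equation}\label{eq:reg}
\dist^2_{\G_i}(z)\le\kappa\,\E_k\,c_{ik}^+(z)^2,\qquad z\in\G_{i0}.
\end{equation}
\end{enumerate}
\end{assm}

Condition~\eqref{eq:reg} is Assumption~1-c of~\cite{Mai} with $L=1$. Their
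constant $C$ and batch size $s$ correspond to $\kappa=Cs$. Methods are allowed
to know $\kappa$.

\begin{assm}\label{as:obj}
The function $\Phi$ is convex and $1$-Lipschitz on $\G_0$.
\end{assm}

\subsection{Preliminaries}

For a closed convex set $S$ and any point $z$, we have
\begin{equation}\label{eq:proj}
\|z-y\|^2\ge\dist_S^2(z)+\|P_S(z)-y\|^2,\qquad y\in S.
\end{equation}
We need two classical results.

\begin{lemma}[Schwartz--Zippel \cite{Schwartz}]\label{lem:SZ}
A nonzero polynomial of degree $n$ in $\ell$ variables over the field $\F_q$
vanishes on at most a fraction $n/q$ of $\F_q^\ell$.
\end{lemma}

\begin{lemma}[Johnson--Lindenstrauss \cite{JL}]\label{lem:JL}
Let $\zeta\in(0,1/2]$. Any $M\ge2$ unit vectors can be replaced by unit vectors
in dimension $O(\zeta^{-2}\log M)$ so that every pairwise inner product changes
by at most $\zeta$.
\end{lemma}

This form follows by applying the usual statement to the vectors and the
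origin, then polarizing and normalizing. The next lemma uses the greedy
argument behind dimension-free Helly theorems~\cite{ABMT}.

\begin{lemma}\label{lem:group}
Let $X\subseteq X_k\subseteq Z$, $k\in[m]$, be nonempty closed convex sets with
$\dist_X^2\le\kappa\,\E_k\dist_{X_k}^2$ on $Z$. Let $Y_j$ be the intersection
of $j\ge1$ of the sets $X_k$, drawn independently and uniformly. Then, for
$z\in Z$,
\[
\E\|P_{Y_j}(z)-P_X(z)\|^2\le\dist_X^2(z)-\E\,\dist_{Y_j}^2(z)
\le\frac{4\kappa}{j}\,\dist_X^2(z).
\]
\end{lemma}

\begin{proof}
The first inequality follows from~\eqref{eq:proj}. For the second, assume
$\Delta:=\dist_X(z)>0$. Put $Y_0=Z$, $p_j=P_{Y_j}(z)$ and
$u_j=\Delta^2-\E\|z-p_j\|^2$. Since
$\|z-p_j\|\le\Delta\le\|z-p_j\|+\dist_X(p_j)$, we have
$0\le u_j\le2\Delta\,\E\,\dist_X(p_j)$. The point $p_{j+1}$ lies in $Y_j$ and
in the newly drawn set. Hence~\eqref{eq:proj} gives
\[
u_j-u_{j+1}\ge\E\|p_{j+1}-p_j\|^2\ge\frac{\E\,\dist_X^2(p_j)}{\kappa}
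\ge\frac{u_j^2}{4\kappa\Delta^2}.
\]
Thus $1/u_{j+1}\ge1/u_j+1/(4\kappa\Delta^2)$ as long as $u_{j+1}>0$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

We reach the main result, Theorem~\ref{thm:main}, in three stages. We first
split a secret into shares so that no $n$ shares determine it. We then
represent secrets by vectors. Finally, we turn each share into a constraint so
that the constraints are linearly regular and a nearly optimal point reveals
the secret.

Fix an integer $n\ge1$. Let $q$ be the power of two with $2n\le q<4n$, and set
\[
\ell=12n+32,\quad \alpha=\frac1{24\sqrt n},\quad \delta=2^{-2n-5},\quad
B=5n^2,\quad \eta=\frac{\delta}{8B},\quad \tau=\frac{\delta^2}{64B}.
\]
We regard $\F_2=\{0,1\}$ as a subfield of $\F_q$. Shares are indexed by
$\I=(\F_2^\ell\setminus\{0\})\times[2n]$, and $m=|\I|\ge2^\ell$. Since
$n\le2^{n-1}$, we have $m\ge2^{11}B^2\delta^{-4}$. Consequently,
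\begin{equation}\label{eq:m}
m\ge\frac{32}{(\delta\eta)^2},\qquad m\ge\frac{4B}{\tau},\qquad
m\ge\frac2\eta.
\end{equation}

Let $\mathcal P$ be the vector space of homogeneous polynomials of degree $n$
in $\ell$ variables over $\F_q$. Let $\mathcal W$ be the family of $n$-element
subsets of $[2n]$. A \emph{secret} is a tuple
$\theta=(\theta_\omega)_{\omega\in\mathcal W}$ in
$\mathcal S:=\mathcal P^{\mathcal W}$. For $u\in\F_q^\ell$, we write
$\theta(u)=(\theta_\omega(u))_{\omega\in\mathcal W}$. Note that
\begin{equation}\label{eq:size}
\log|\mathcal S|=\binom{2n}{n}\binom{\ell+n-1}{n}\log q=2^{O(n)}.
\end{equation}
For $k=(\lambda,\iota)\in\I$, the $k$th \emph{share} of $\theta$ consists of
\begin{itemize}
\item the values $\theta(u)$ at all $u\in\F_q^\ell$ with $\lambda\cdot u=0$, and
\item the polynomials $\theta_\omega$ for all $\omega$ with $\iota\notin\omega$.
\end{itemize}
We write $\theta'\sim_k\theta$ if the two secrets have the same $k$th share.
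The first part is a multivariate analogue of Shamir's scheme~\cite{Shamir}, and
the second is the replicated scheme of Ito, Saito and Nishizeki~\cite{ISN}.

\begin{lemma}\label{lem:hide}
Any $n$ or fewer shares of a secret are consistent with at least $q$ secrets.
\end{lemma}

\begin{proof}
Shares are $\F_q$-linear in $\theta$. It suffices to find a nonzero secret
whose shares at $n$ given indices $(\lambda_j,\iota_j)$ vanish. Choose
$\omega\in\mathcal W$ containing every $\iota_j$. Take
$\theta_\omega(u)=\prod_{j=1}^n(\lambda_j\cdot u)$, and let all other
components be zero.
\end{proof}

We attach two unit vectors to each secret. The first is a \emph{label}. Its
part (b) below is a regularity property, but different labels may be
exponentially close.

\begin{lemma}\label{lem:label}
There are unit vectors $b_\theta$, $\theta\in\mathcal S$, in dimension
$2^{O(n)}$ with the following properties.
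\begin{enumerate}
\item[(a)] $\ip{b_\theta}{b_{\theta'}}\le1-\delta$ whenever $\theta'\ne\theta$.
\item[(b)] If $b^k\in\conv\{b_{\theta'}:\theta'\sim_k\theta\}$ for each
$k\in\I$, then $\|b-b_\theta\|^2\le2\,\E_k\|b-b^k\|^2$ for every $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:JL} to an orthonormal family. This gives unit vectors
$\beta_p$, $p\in\mathcal P$, in dimension $O(\log|\mathcal P|)$ with pairwise
inner products at most $1/2$. Let
$b_\theta=|\mathcal W|^{-1/2}(\beta_{\theta_\omega})_{\omega\in\mathcal W}$.
Two distinct secrets differ in some block, so their inner product is at most
$1-1/(2|\mathcal W|)\le1-\delta$. For (b), block $\omega$ of $b^k$ equals block
$\omega$ of $b_\theta$ whenever $\iota\notin\omega$. For each $\omega$, this
condition holds for half of the indices $k=(\lambda,\iota)$.
\end{proof}

The second vector separates secrets by a constant distance. It comes with
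affine tests that recognize a wrong secret having the correct $k$th share. The
tests must be nonnegative on all secrets and must respond at the level
$\alpha\asymp n^{-1/2}$, which will be the error in our lower bound.

\begin{lemma}\label{lem:feature}
There are unit vectors $x_\theta$ in dimension $2^{O(n)}$ and $1$-Lipschitz
affine functions $\psi_{k\theta}$, for $k\in\I$ and $\theta\in\mathcal S$, with
the following properties, where $\Pi=\conv\{x_\theta:\theta\in\mathcal S\}$.
\begin{enumerate}
\item[(a)] $\|x_\theta-x_{\theta'}\|^2\ge1/2$ whenever $\theta'\ne\theta$.
\item[(b)] $\psi_{k\theta}\ge0$ and $\sum_{k\in\I}\psi_{k\theta}\le B$ on $\Pi$.
\item[(c)] $\psi_{k\theta}(x_{\theta'})\ge\alpha$ whenever
$\theta'\sim_k\theta$ and $\theta'\ne\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work with vector-valued functions of
$(u,v)\in\F_q^\ell\times\F_2^\ell$. The inner product of two such functions is
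the average of their pointwise inner products. Let $\bar x_\theta(u,v)$ be the
standard basis vector indexed by the pair $(\theta(u),\theta(u+v))$. For
$k=(\lambda,\iota)$, define
\[
\bar w_{k\theta}(u,v)=\sqrt{q/2}\;\mathbf 1\{\lambda\cdot u\in\F_2\}\,
(-1)^{\lambda\cdot v}\,\bar x_\theta(u,v).
\]
Both functions have norm one, because $\lambda\cdot u$ is uniform on $\F_q$.

Fix $\theta$ and $\theta'$. Let $f(u)=\mathbf 1\{\theta(u)=\theta'(u)\}$ and
$\hat f_u(\lambda)=\E_v(-1)^{\lambda\cdot v}f(u+v)$. If $\theta'\ne\theta$,
Lemma~\ref{lem:SZ} applied to a nonzero component of $\theta-\theta'$ gives
\begin{equation}\label{eq:far}
\ip{\bar x_\theta}{\bar x_{\theta'}}=\E_{u,v}f(u)f(u+v)\le\E_uf(u)\le\tfrac12.
\end{equation}
For all $\theta$ and $\theta'$, we have
\begin{align}
\ip{\bar w_{k\theta}}{\bar x_{\theta'}}
&=\sqrt{q/2}\;\E_{u,v}\big[\mathbf 1\{\lambda\cdot u\in\F_2\}
(-1)^{\lambda\cdot v}f(u)f(u+v)\big]\nonumber\\
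&=\sqrt{q/2}\;\E_u\big[\mathbf 1\{\lambda\cdot u\in\F_2\}\,
\hat f_u(\lambda)^2\big].\label{eq:square}
\end{align}
To obtain the second line, substitute $(u+v',v+v')$ for $(u,v)$ and average
over $v'\in\F_2^\ell$. The substitution preserves the uniform distribution and
the indicator. It also preserves $u+v$, since the characteristic is two. Thus
\eqref{eq:square} is nonnegative. Parseval's identity gives
$\sum_\lambda\hat f_u(\lambda)^2\le1$, so
\begin{equation}\label{eq:sum}
\sum_{k\in\I}\ip{\bar w_{k\theta}}{\bar x_{\theta'}}\le2n\sqrt{q/2}\le3n^2.
\end{equation}

Now suppose that $\theta'\sim_k\theta$ and $\theta'\ne\theta$. Put
$H_a=\{u:\lambda\cdot u=a\}$. Then $f=1$ on $H_0$, so by~\eqref{eq:far} $f$
vanishes on at least half of the complement of $H_0$. By homogeneity,
$f(au)=f(u)$ for $a\ne0$. Hence $f$ vanishes on at least half of $H_1$. If $u$
is uniform on $H_0\cup H_1$, then so is $u+v$. Therefore
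\[
\E_{u\in H_0\cup H_1}\big[(-1)^{\lambda\cdot u}\hat f_u(\lambda)\big]
=\tfrac12\big(\E_{u\in H_0}f(u)-\E_{u\in H_1}f(u)\big)\ge\tfrac14.
\]
By Jensen's inequality and~\eqref{eq:square},
\begin{equation}\label{eq:signal}
\ip{\bar w_{k\theta}}{\bar x_{\theta'}}\ge\sqrt{\frac q2}\cdot\frac2q\cdot
\frac1{16}\ge\frac1{16\sqrt{2n}}\ge\alpha.
\end{equation}

Finally, apply Lemma~\ref{lem:JL} with $\zeta=1/m$ to these
$(m+1)|\mathcal S|$ vectors, and call the results $x_\theta$ and $w_{k\theta}$.
The dimension is $2^{O(n)}$ by~\eqref{eq:size}. Set
$\psi_{k\theta}(x)=\ip{w_{k\theta}}{x}+1/m$. Then
\[
0\le\psi_{k\theta}(x_{\theta'})-\ip{\bar w_{k\theta}}{\bar x_{\theta'}}\le2/m.
\]
Parts (b) and (c) follow from \eqref{eq:square}--\eqref{eq:signal}. Part (a)
follows from~\eqref{eq:far} and $1/m\le1/4$.
\end{proof}

We can now define the feasible sets. A point is written $z=(h,x,b,r)$. Here
$h\in\R$ is its \emph{height}, $x$ and $b$ belong to the spaces of
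Lemmas~\ref{lem:feature} and~\ref{lem:label}, and $r\in\R^\I$. The total
dimension is $2^{O(n)}$. Let $X^\theta$ be the set of points for which there is
a \emph{level} $t\in[0,1]$ with
\begin{equation}\label{eq:X}
\begin{aligned}
&x\in tx_\theta+(1-t)\Pi,\qquad b=b_\theta,\qquad
h=\alpha t+\eta\textstyle\sum_{k}r_k,\\
&0\le r_k\le\min\{\tau,\psi_{k\theta}(x)\}\quad\text{for all }k\in\I.
\end{aligned}
\end{equation}
This is a polytope. Its slice $r=0$ is a pyramid with base $\Pi$ and apex
$(\alpha,x_\theta,b_\theta,0)$. By Lemma~\ref{lem:feature}(b), every point of
$X^\theta$ satisfies
\begin{equation}\label{eq:small}
\eta\textstyle\sum_kr_k\le\eta B=\delta/8,\qquad
\|r\|\le\sqrt{\tau B}=\delta/8,\qquad\|z\|\le2.
\end{equation}
The $k$th constraint set is the polytope
\[
X_k^\theta=\conv\bigcup_{\theta'\sim_k\theta}X^{\theta'}.
\]
It contains $X^\theta$, and it depends on $\theta$ only through the $k$th
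share. On the other hand, a high point of $X^\theta$ determines $\theta$.

\begin{lemma}\label{lem:cap}
Let $Z^\theta=\{z\in X^\theta:h\ge0.9\alpha\}$. No point is within distance
$1/10$ of both $Z^\theta$ and $Z^{\theta'}$ for $\theta\ne\theta'$.
\end{lemma}

\begin{proof}
We have $\delta\le\alpha/5$. By~\eqref{eq:small}, a point of $Z^\theta$ has
level $t\ge0.9-1/40=7/8$, so $\|x-x_\theta\|\le2(1-t)\le1/4$. By
Lemma~\ref{lem:feature}(a), the two sets are at distance at least
$1/\sqrt2-1/2>1/5$.
\end{proof}

It remains to prove regularity. The difficulty is that a point could lie above
$X^\theta$ and still be close to most of the sets $X_k^\theta$, by using
different wrong apexes for different $k$. In that case most of the tests
$\psi_{k\theta}$ have slack. The coordinates $r$ turn this slack into height at
very little cost in distance, so the point is close to $X^\theta$ after all.

\begin{theorem}\label{thm:reg}
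For every $n\ge1$, every $\theta\in\mathcal S$ and every point $z$,
\[
\dist^2_{X^\theta}(z)\le784\;\E_k\,\dist^2_{X_k^\theta}(z).
\]
\end{theorem}

\begin{proof}
Let $z^k$ be the projection of $z$ onto $X_k^\theta$, and let
$D^2=\E_k\|z-z^k\|^2$. The set $\I_1=\{k:\|z-z^k\|\le2D\}$ has at least $3m/4$
elements, by Markov's inequality. We find a point of $X^\theta$ within $28D$ of
$z$.

For each $k$, write $z^k$ as a convex combination
\[
z^k=\sum_{\theta'\sim_k\theta}\pi^k_{\theta'}z^k_{\theta'},\qquad
z^k_{\theta'}=(h^k_{\theta'},x^k_{\theta'},b_{\theta'},r^k_{\theta'})
\in X^{\theta'},
\]
and let $t^k_{\theta'}$ be the level of $z^k_{\theta'}$. Define
\[
\sigma_k=\sum_{\theta'\ne\theta}\pi^k_{\theta'},\qquad
a_k=\alpha\sum_{\theta'\ne\theta}\pi^k_{\theta'}t^k_{\theta'}.
\]
Thus $\sigma_k$ is the weight on wrong secrets, and $a_k$ is the height
supplied by their apexes.

\emph{Step 1: the labels bound the wrong weight.}
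Let $b$ and $b^k$ be the label components of $z$ and $z^k$.
Lemma~\ref{lem:label}(b) gives $\|b-b_\theta\|\le\sqrt2D$. Hence
$\|b^k-b_\theta\|\le4D$ for $k\in\I_1$. Lemma~\ref{lem:label}(a) gives
$\ip{b_\theta-b^k}{b_\theta}\ge\delta\sigma_k$. Therefore
\begin{equation}\label{eq:sigma}
a_k\le\sigma_k\le4D/\delta,\qquad k\in\I_1.
\end{equation}

\emph{Step 2: replace the wrong components.}
Define
\[
\hat z^k=\pi^k_\theta z^k_\theta+\sum_{\theta'\ne\theta}\pi^k_{\theta'}\,
(0,x^k_{\theta'},b_\theta,0).
\]
Each point $(0,x^k_{\theta'},b_\theta,0)$ satisfies~\eqref{eq:X} with $t=0$,
since $x^k_{\theta'}\in\Pi$ and the tests are nonnegative on $\Pi$. Hence
$\hat z^k\in X^\theta$. The vector $z^k-\hat z^k-a_k\eb$ has $x$-component zero
and label component $b^k-b_\theta$. By~\eqref{eq:small}, its height and its
$r$-component each have norm at most $\sigma_k\delta/8$. Using
\eqref{eq:sigma}, we obtain
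\begin{equation}\label{eq:seven}
\|z-\hat z^k-a_k\eb\|\le2D+4D+\sigma_k\delta/4\le7D,\qquad k\in\I_1.
\end{equation}

\emph{Step 3: the lost height appears as slack.}
Define the slack $s_k(h,x,b,r)=\psi_{k\theta}(x)-r_k$. This function is affine,
$\sqrt2$-Lipschitz, independent of $h$, and nonnegative on $X^\theta$. For a
wrong secret $\theta'\sim_k\theta$, parts (b) and (c) of
Lemma~\ref{lem:feature} give
$\psi_{k\theta}(x^k_{\theta'})\ge\alpha t^k_{\theta'}$. Hence
$s_k(\hat z^k)\ge a_k$.

Choose $j\in\I_1$ with the smallest $a_j$. For $k\in\I_1$, the points
$\hat z^j+a_j\eb$ and $\hat z^k+a_k\eb$ are within $14D$ of each other
by~\eqref{eq:seven}. Thus $s_k(\hat z^j)\ge a_k-14\sqrt2D\ge a_j-20D$. Since
also $s_k(\hat z^j)\ge0$,
\begin{equation}\label{eq:slack}
s_k(\hat z^j)\ge a:=(a_j-20D)^+\qquad\text{for all }k\in\I_1.
\end{equation}

\emph{Step 4: turn the slack into height.}
Let $\hat x\in\Pi$ be the $x$-component of $\hat z^j$. At most
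$B/\tau\le m/4$ indices have $\psi_{k\theta}(\hat x)>\tau$. So the set
$\I_2=\{k\in\I_1:\psi_{k\theta}(\hat x)\le\tau\}$ has at least $m/2$ elements.
Form $\tilde z$ from $\hat z^j$ by adding $a$ to the height and
$a/(\eta|\I_2|)$ to each coordinate $r_k$ with $k\in\I_2$.

By~\eqref{eq:m}, each of these coordinates increases by at most $a$.
By~\eqref{eq:slack}, its new value is at most
$\psi_{k\theta}(\hat x)\le\tau$. The height equation in~\eqref{eq:X} still
holds with the same level. Hence $\tilde z\in X^\theta$. By \eqref{eq:sigma}
and~\eqref{eq:m}, the change in $r$ has norm
\[
\frac{a}{\eta\sqrt{|\I_2|}}\le\frac{4D}{\delta\eta\sqrt{m/2}}\le D.
\]
Together with~\eqref{eq:seven}, this gives
$\|z-\tilde z\|\le7D+(a_j-a)+D\le28D$.
\end{proof}

The main result follows by adjusting the regularity constant to a prescribed
value and shuffling the list of constraints.

\begin{theorem}\label{thm:main}
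There are absolute constants $c_0,C_0>0$ with the following property. Let
$\kappa\ge2$, and let $T\ge\kappa$ be an integer. In each setting below there
is a finite family of instances that satisfy Assumption~\ref{as:con} and differ
only in their local constraint functions. They have $N=1$,
$d\le\exp(C_0T/\kappa)$, and $\G_0$ equal to the unit ball. For every method
with $T$ rounds, the stated inequality holds with probability at least $2/3$ on
some member of the family.
\begin{enumerate}
\item[(i)] There is no global constraint, $\Phi(y)=-\ip{\eb}{y}$, and
\[
\err(\hat y)>c_0\sqrt{\kappa/T}.
\]
\item[(ii)] The objective of~\eqref{eq:prob} is zero, there is one global
constraint $g(y)=g_0-\ip{\eb}{y}$ with a known constant $g_0$,
problem~\eqref{eq:prob} is feasible, and
\[
\max\{g(\hat y),\dist_\G(\hat y)\}>c_0\sqrt{\kappa/T}.
\]
\item[(iii)] There is no global constraint, $\Phi(y)=\frac12\|y-\eb\|^2$ has
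minimizer $y^*$ over $\G$, and
\[
\|\hat y-y^*\|>c_0\sqrt{\kappa/T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $J=8\cdot784$, $U=\lceil16T/\kappa\rceil$ and $n=JU$. Then
$n\le17JT/\kappa$. Hence the dimension of the construction is
$\exp(O(T/\kappa))$, and $\alpha/200\ge c_0\sqrt{\kappa/T}$ for an absolute
$c_0>0$. Let the scale $\varsigma$ be $1/2$ in settings (i) and (ii), and
$\alpha/20$ in setting (iii). In setting (ii), let $g_0=\alpha/2$.

\emph{The instances.}
Given $\theta$, form a list with one \emph{informative} entry for each
$(k_1,\dots,k_J)\in\I^J$. This entry is the distance function of the polytope
$\varsigma(X^\theta_{k_1}\cap\dots\cap X^\theta_{k_J})$, which is convex and
$1$-Lipschitz. By Theorem~\ref{thm:reg} and Lemma~\ref{lem:group}, the mean
square of these functions is at least $\frac12\dist^2_{\varsigma X^\theta}$ at
every point. Let $p=\lfloor\kappa/2\rfloor\ge\kappa/4$, and add $(p-1)m^J$
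entries equal to the zero function. By~\eqref{eq:small}, $\varsigma X^\theta$
lies in the unit ball. Therefore $\G=\varsigma X^\theta$, and~\eqref{eq:reg}
holds with constant $2p\le\kappa$. In setting (ii), the scaled apex satisfies
the global constraint. The family consists of all choices of $\theta$ and all
orderings of the list.

\emph{An accurate output determines the secret.}
Suppose that the stated inequality fails. We claim that $\hat y/\varsigma$ is
within $1/10$ of $Z^\theta$.

In setting (i), the apex shows that $\Phi^*\le-\alpha/2$. So in both (i) and
(ii), the point $2\hat y$ has height at least $0.99\alpha$ and is within
$\alpha/100$ of $X^\theta$. Its projection onto $X^\theta$ then lies in
$Z^\theta$.

In setting (iii), the point $y^*/\varsigma$ minimizes
$\frac\varsigma2\|z\|^2-h$ over $X^\theta$. Comparison with the apex shows that
its height is at least $\alpha-2\varsigma=0.9\alpha$, so it lies in $Z^\theta$.
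Moreover, $\|\hat y-y^*\|\le\alpha/200=\varsigma/10$. This proves the claim.

By Lemma~\ref{lem:cap}, in each setting a given output is accurate for at most
one secret.

\emph{The secret cannot be determined.}
Choose $\theta$ and the ordering independently and uniformly. The list has more
than $T$ entries, so we may assume that the method opens exactly $T$ distinct
positions. Fix $\theta$ and the random choices of the method. Each newly opened
position then holds a uniformly random entry among those not yet seen. Hence
the identities of the opened entries form a uniform sample without replacement,
independent of $\theta$ and of the method's random choices. The expected number
of informative entries in this sample is $T/p\le4T/\kappa$. It exceeds $U$ with
probability at most $1/4$.

Condition on the method's random choices and on a sequence of identities with
at most $U$ informative entries. The secret is still uniform. The functions
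received, and therefore the output, are determined by at most $JU=n$ of its
shares. Given these shares, $\theta$ is uniform on at least $q$ values by
Lemma~\ref{lem:hide}. The output is thus accurate with overall probability at
most $1/4+1/q<1/3$. The same bound holds for some fixed secret and ordering.
\end{proof}

\begin{remark}
Without the global constraint, setting (ii) is easy. By \eqref{eq:reg}
and~\eqref{eq:proj}, projecting onto a random constraint set within $\G_0$
multiplies $\E\,\dist_\G^2$ by at most $1-1/\kappa$. The loss of the geometric
rate is thus caused by a single affine constraint that is known in advance.
The theorem extends to any number of agents by adding agents with trivial data.
\end{remark}

\begin{remark}
Consider the algorithm of~\cite{Mai} in setting (i), with batch size one, unit
relaxation parameter and no noise. Theorem~1 of~\cite{Mai} then holds with
$\rho=1/(4\kappa)$, $D_1=4\kappa+20$ and no tracking error. Summing it with the
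constant step $(\kappa T)^{-1/2}$ gives expected error $O(\sqrt{\kappa/T})$ for
the averaged iterate. By Theorem~\ref{thm:main}, this dependence on $T$ and
$\kappa$ is optimal among guarantees that involve neither the dimension nor the
length of the list. For any batch size $s$, we may take $\kappa=Cs$ and $T=st$.
The lower bound after $t$ iterations is then $c_0\sqrt{C/t}$ whenever
$t\ge C\ge2$.
\end{remark}

\section{Sharpness of the Bound}\label{sec:sharp}

We now check that Theorem~\ref{thm:main} has the right error and the right
dimension. Part (i) below is the standard analysis of random projection
methods~\cite{Nedic,WB}. Part (ii) uses the statistical dimension of a
cone~\cite{ALMT} as a potential.

\begin{prop}\label{prop:upper}
Under Assumptions~\ref{as:con} and~\ref{as:obj}, the following hold for every
$T\ge1$.
\begin{enumerate}
\item[(i)] Some method with $T$ rounds has
$\E\,\err(\hat y)\le5\sqrt{\kappa/T}$.
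\item[(ii)] For each $\epsilon>0$, some method with $T$ rounds has
$\err(\hat y)\le\epsilon$ with probability at least $1-4d\,e^{-T/\kappa}$.
\end{enumerate}
\end{prop}

\begin{proof}
Extend $\Phi$ from $\G_0$ to a $1$-Lipschitz convex function on $\R^d$. Let
$X_{ik}=\{y_i\in\G_{i0}:c_{ik}(y_i)\le0\}$. Since $c_{ik}^+\le\dist_{X_{ik}}$,
\begin{equation}\label{eq:regsets}
\dist_{\G_i}^2\le\kappa\,\E_k\dist^2_{X_{ik}}\quad\text{on }\G_{i0}.
\end{equation}
Both methods draw their indices independently and uniformly.

(i) Start at $y_0\in\G_0$. Let $z_t$ be the projection of $y_t$ onto the
product of the newly drawn sets, and let
$y_{t+1}=P_{\G_0}(z_t-\gamma\,\partial\Phi(z_t))$. For an optimal $y^*$,
\[
\|y_{t+1}-y^*\|^2\le\|y_t-y^*\|^2-\|y_t-z_t\|^2
-2\gamma(\Phi(z_t)-\Phi^*)+\gamma^2.
\]
By~\eqref{eq:regsets} and $\dist_\G(z_t)\le\dist_\G(y_t)$,
\[
\E\|y_t-z_t\|^2\ge\E\,\dist_\G^2(z_t)/\kappa
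\ge4\gamma\,\E\,\dist_\G(z_t)-4\kappa\gamma^2.
\]
The convex function $\Phi-\Phi^*+2\dist_\G$ is at least $\err$. Summing over
$t$ shows that the average of the $z_t$ has expected error at most
$2/(\gamma T)+5\kappa\gamma/2$. Take $\gamma=(\kappa T)^{-1/2}$.

(ii) Let $Y_i$ be the intersection of the sets drawn for agent $i$. Return the
minimizer of $\Phi+\epsilon\|\cdot\|^2$ over $\prod_iY_i$. The minimizer of
this function over $\G$ has error at most $\epsilon$. Its optimality condition
consists of one linear inequality valid on $\G_i$ for each $i$. If each of
these is also valid on $Y_i$, the two minimizers coincide. It therefore
suffices to show that a fixed inequality valid on $\G_i$ fails on $Y_i$ with
probability at most $4d_ie^{-T/\kappa}$.

Write $X=\G_i$ and $X_k=X_{ik}$. Translate so that $0$ is in the relative
interior of $X$, and let $V$ be the span of $X$. Let $K_0$ and $K_k$ be the
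closed cones generated by $\G_{i0}$ and $X_k$. They all contain $V$. Dilating
\eqref{eq:regsets} about the origin gives
$\dist_V^2\le\kappa\,\E_k\dist_{K_k}^2$ on $K_0$. Let $Q_j$ be the intersection
of $V^\perp\cap K_0$ with the first $j$ drawn cones. Let $p_j=P_{Q_j}(\xi)$,
where $\xi$ is an independent standard Gaussian vector. Since
$\|p_j\|^2=\|\xi\|^2-\dist^2_{Q_j}(\xi)$, inequality~\eqref{eq:proj} gives
\[
\E\|p_{j+1}\|^2\le\E\|p_j\|^2-\E\|p_{j+1}-p_j\|^2\le(1-1/\kappa)\,\E\|p_j\|^2.
\]
If $Q_T$ contains a ray, the mean of $\|p_T\|^2$ over $\xi$ is at least $1/2$.
So, except with probability $2d_ie^{-T/\kappa}$, we have $Q_T=\{0\}$ and hence
$Y_i\subseteq V$. This finishes the proof if $V=\{0\}$.

Otherwise take polars within $V$. The set $X^\circ$ is compact and contains
each $(X_k\cap V)^\circ$. Let $a\ne0$ be an exposed point of $X^\circ$. It is
the unique maximizer of some $\ip{\cdot}{v}$, which we scale so that
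$\ip av=1$. For $t>1$, the point $tv$ is outside $X$. By~\eqref{eq:regsets} and
$X\subseteq X_k\subseteq\G_{i0}$, it is outside at least a fraction $1/\kappa$
of the sets $X_k$. These indices stabilize as $t\downarrow1$. For each of them,
the gauge of $X_k\cap V$ at $v$ is at least one. The gauge is the support
function of the polar, so $a\in(X_k\cap V)^\circ$.

Every exposed point of $X^\circ$ thus lies in at least a fraction $1/\kappa$ of
the polars. The same is true of every extreme point, since extreme points are
limits of exposed points~\cite[Theorem~18.6]{Rock}. On $V$, the fixed
inequality has the form $\ip ay\le1$ for some $a\in X^\circ$. This $a$ is a
convex combination of at most $d_i+1$ extreme points. Each of them misses all
the drawn polars with probability at most $e^{-T/\kappa}$. If none does, the
inequality is valid on $Y_i\cap V$. The total failure probability is at most
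$(3d_i+1)e^{-T/\kappa}$.
\end{proof}

Proposition~\ref{prop:upper}(i) matches Theorem~\ref{thm:main}(i), and also
Theorem~\ref{thm:main}(ii) when applied to the objective $g^+$.
Lemma~\ref{lem:group} matches Theorem~\ref{thm:main}(iii). In terms of the
number of rounds, we have the following.

\begin{coro}
Let $T^*(\epsilon,\kappa,d)$ be the least $T$ for which some method has
$\err(\hat y)\le\epsilon$ with probability at least $2/3$ on every instance of
dimension at most $d$ that satisfies Assumptions~\ref{as:con}
and~\ref{as:obj}. There are absolute constants $\epsilon_0>0$ and $d_0$ such
that, for all $\kappa\ge2$, $0<\epsilon\le\epsilon_0$ and $d\ge d_0$,
\[
T^*(\epsilon,\kappa,d)=\Theta\big(\kappa\min\{\epsilon^{-2},\log d\}\big).
\]
\end{coro}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main}(i) with
$T=\lfloor\kappa\min\{c_0^2\epsilon^{-2},C_0^{-1}\ln d\}\rfloor$. We choose
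$\epsilon_0$ and $d_0$ so that the minimum is at least two, which ensures
$T\ge\kappa$. The upper bound follows from Proposition~\ref{prop:upper} and
Markov's inequality.
\end{proof}

\section{Conclusion}

For linearly regular constraints with $\kappa\ge2$, the worst-case error of
every method stays of order at least $\sqrt{\kappa/T}$ from $T=\kappa$ until
$T$ is of order $\kappa\log d$. The sampling term in the bound of Mai et al.\
is therefore unavoidable under their assumptions, even with a known linear
objective, no noise and no network. The hard feasible sets have empty interior,
and the individual constraints are complicated polytopes. Faster methods may
exist for feasible sets with a sizable interior or for more structured
constraints. Our results do not address the dependence on the network or on the
penalty parameter.

\end{document}
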